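# Sharp Asymptotics of Proximal Comixture Minimization Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Combettes and Cornejo have shown that a proximal comixture model approaches the standard composite average model as its parameter $\gamma$ vanishes: proximal points converge, and bounded sequences of approximate minimizers cluster weakly at solutions. We strengthen this qualitative theorem to an inequality that links solutions to optimal values, and we prove that proximal points are subject to no other restriction. With no boundedness, attainment, or qualification hypothesis, the gradient of the smooth term converges strongly along approximate minimizers. We also characterize the curves $\chi$ traced by proximal points as $\gamma$ ranges over $[0,1]$. For Lipschitzian losses, they are exactly the absolutely continuous curves with $\chi'\in L^2$ and $\sqrt{\gamma}\,\chi'\in L^\infty$. For arbitrary losses, the characterization involves the $2$-variation. When the losses are $p$ Euclidean norms, as in the overlapping group lasso, the optimal order of convergence is $2^{p-1}/(2^p-1)$.

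**Keywords.** Convergence rate, convex minimization, group lasso, proximal average, proximal comixture, solution curve.

## 1. Introduction

Convex models in inverse problems and statistical learning often contain several nonsmooth penalties, each acting on its own linear image of the unknown. Their weighted sum rarely has a tractable proximity operator. Combettes and Cornejo [7] proposed to merge the penalties by means of a proximal comixture. This operation originates in [6], extends the proximal average [2], and has an explicit proximity operator. The price is a bias governed by a parameter $\gamma$. Our purpose is to determine how this bias can behave as $\gamma\downarrow0$. We adopt the setting of [7], with the notation of Section 2.

**Assumption 1.1.** $\mathcal H,\mathcal G_1,\dots,\mathcal G_p$ are real Hilbert spaces and $f\in\Gamma_0(\mathcal H)$. The convex function $h\colon\mathcal H\to\mathbb R$ has a $\beta^{-1}$-Lipschitzian gradient, where $\beta>0$. For $1\le k\le p$, we are given a loss $g_k\in\Gamma_0(\mathcal G_k)$, a nonzero bounded linear operator $L_k\colon\mathcal H\to\mathcal G_k$, and a weight $\alpha_k>0$, with $\sum_{k=1}^p\alpha_k\|L_k\|^2\le1$.

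The two models to be compared are the following.

**Problem 1.2.** Minimize $F_0=f+\mathfrak m_0+h$, where $\mathfrak m_0=\sum_{k=1}^p\alpha_kg_k\circ L_k$ is the *standard composite average*.

**Problem 1.3.** Given $\gamma>0$, minimize $F_\gamma=f+\mathfrak m_\gamma+h$, where
$$
\mathfrak m_\gamma=\bigg(\Big(\sum_{k=1}^p\alpha_k(g_k^*+\gamma\mathcal Q)^*\circ L_k\Big)^*-\gamma\mathcal Q\bigg)^*\tag{1.1}
$$
is the *proximal comixture*.

Set $V(\gamma)=\inf F_\gamma(\mathcal H)$ for $\gamma\ge0$, and $V(0^+)=\sup_{\gamma>0}V(\gamma)$. The main theorem of [7], Theorem 3.6, makes three assertions when $\gamma_n\downarrow0$. First, $\mathfrak m_{\gamma_n}$ tends to $\mathfrak m_0$ pointwise and in the sense of Mosco. Second, $\operatorname{prox}_{\rho\mathfrak m_{\gamma_n}}x\to\operatorname{prox}_{\rho\mathfrak m_0}x$ if $\mathfrak m_0$ is proper. Third, if there is a *bounded* sequence of $\varepsilon_n$-minimizers of $F_{\gamma_n}$ with $\varepsilon_n\downarrow0$, then $V(0^+)=V(0)$ and its weak sequential cluster points solve Problem 1.2.

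Related results concern epi-convergence [2, 8], graph convergence for monotone operators [9], and norm convergence for positive linear operators [10]. If each $g_k$ is $\mu_k$-Lipschitzian, then [7, Proposition 3.7], which extends a result of [20], gives
$$
0\le\mathfrak m_0-\mathfrak m_\gamma\le\gamma\vartheta,\quad\text{where}\quad\vartheta=\frac12\sum_{k=1}^p\alpha_k\mu_k^2,\tag{1.2}
$$
and hence an error $O(\sqrt\gamma)$ on proximal points. We improve on these results as follows.

- Theorem 3.2 assumes only that $V(0^+)$ is finite. It shows that $(\nabla h(z_n))$ converges strongly for every sequence $(z_n)$ of approximate minimizers, bounded or not. It also bounds the speed and the $2$-variation of the underlying curve and, when a multiplier exists, its energy and length. Under strong convexity, the same conclusions hold for the minimizers themselves.
- These estimates have a converse. Theorem 4.3 gives necessary and sufficient conditions for a curve to be of the form $\gamma\mapsto\operatorname{prox}_{\rho\mathfrak m_\gamma}x$, both for general and for Lipschitzian losses. In general, convergence can be arbitrarily slow. For Lipschitzian losses, a concave rate $e$ can occur if and only if $\int_0^1(e(\gamma)/\gamma)^2d\gamma<+\infty$.
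- For $p$ Euclidean norms, the error on proximal points is $O(\gamma^{2^{p-1}/(2^p-1)})$. For every $p$, this order is attained by a chain of overlapping groups, the type of penalty used in [7, Section 5.4] (Theorem 5.2). The error is nevertheless of first order for almost every $x$ (Proposition 5.3).

Several of our tools have antecedents. For the Yosida regularization of one term in a strongly monotone inclusion, the rate $o(\sqrt\gamma)$ in the presence of a multiplier is classical [4, Théorème 2.4]; see also [5]. Inequality (3.4) below is a version of the monotonicity argument used there. Penalty paths in optimal control are analyzed through the slope of the value function in [12, 13]. Lemma 4.1 uses the supremum of minorants familiar from convex interpolation [15, Theorem 24.8], [18], and individual pathological Tikhonov and central paths are constructed in [3]. The halving of exponents in Lemma 5.1 comes from the theory of error bounds [17, 19]. To our knowledge, the characterizations of Section 4 are new even for proximal averages, and the exponent of Section 5 is new as well.

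Section 2 collects preliminary facts. The estimates are established in Section 3 and their converses in Section 4. Section 5 treats structured losses.

## 2. Notation and background

We follow [1]. In every Hilbert space, $\langle\cdot\mid\cdot\rangle$ is the scalar product and $\mathcal Q=\|\cdot\|^2/2$. The class of proper lower semicontinuous convex functions on $\mathcal H$ is $\Gamma_0(\mathcal H)$. For $\varphi\in\Gamma_0(\mathcal H)$, $\varphi^*$ is the conjugate, $\partial\varphi$ is the subdifferential, and $\operatorname{prox}_\varphi x$ is the minimizer of $\varphi+\mathcal Q(\cdot-x)$. The indicator function of $C$ is $\iota_C$. The words *increasing* and *decreasing* are meant in the wide sense.

A locally Lipschitzian curve in a Hilbert space is differentiable almost everywhere (a.e.) and is the integral of its derivative. The $2$-variation of a curve $\zeta$ on $[0,\gamma]$ is
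$$
\operatorname{var}_2(\zeta;\gamma)=\sup\Big\{\sum_{i=1}^n\|\zeta(t_i)-\zeta(t_{i-1})\|^2\ \Big|\ n\ge1,\ 0=t_0<\dots<t_n=\gamma\Big\}.
$$

**Lemma 2.1** ([1, Theorem 15.23]). *Let $A\colon\mathcal H\to\mathcal G$ be a bounded linear operator between real Hilbert spaces, and let $\varphi\in\Gamma_0(\mathcal H)$ and $\psi\in\Gamma_0(\mathcal G)$ satisfy $\operatorname{dom}\psi-A(\operatorname{dom}\varphi)=\mathcal G$. Then*
$$
\inf(\varphi+\psi\circ A)(\mathcal H)=-\min_{y\in\mathcal G}\big(\varphi^*(-A^*y)+\psi^*(y)\big).
$$

The next notion singles out the part of a minimizer that is controlled by the objective value.

**Definition 2.2.** Let $T$ be a possibly nonlinear operator from $\mathcal H$ to a real Hilbert space $\mathcal K$. A function $\varphi\colon\mathcal H\to\,]-\infty,+\infty]$ is *$T$-convex* if, for all $x,x'\in\mathcal H$ and $\lambda\in\,]0,1[$,
$$
\varphi(\lambda x+(1-\lambda)x')+\lambda(1-\lambda)\mathcal Q(Tx-Tx')\le\lambda\varphi(x)+(1-\lambda)\varphi(x').\tag{2.1}
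$$

Adding a convex function preserves this property. Strong convexity with constant $\sigma$ is the case $T=\sqrt\sigma\,\mathrm{Id}$. If $A$ is linear, the least-squares loss $\mathcal Q(A\cdot-z)$ is $A$-convex.

**Lemma 2.3.**

(i) *Under Assumption 1.1, $f+h$ is $\sqrt\beta\,\nabla h$-convex.*

(ii) *If $\varphi$ is $T$-convex and $m=\inf\varphi(\mathcal H)\in\mathbb R$, there is a unique $\xi\in\mathcal K$ such that $\mathcal Q(Tx-\xi)\le\varphi(x)-m$ for all $x\in\mathcal H$.*

*Proof.* (i): By [14, Theorem 2.1.5],
$$
h(x)\ge h(z)+\langle x-z\mid\nabla h(z)\rangle+\beta\mathcal Q(\nabla h(x)-\nabla h(z)).
$$
Take $z=\lambda x+(1-\lambda)x'$, average with the same inequality for $x'$, and use $\lambda\mathcal Q(a)+(1-\lambda)\mathcal Q(b)\ge\lambda(1-\lambda)\mathcal Q(a-b)$.

(ii): Let $(x_n)$ be a minimizing sequence. By (2.1) with $\lambda=1/2$, $(Tx_n)$ is a Cauchy sequence, and its limit $\xi$ is the only candidate. Taking $x'=x_n$ in (2.1) and passing to the limit gives $(1-\lambda)\mathcal Q(Tx-\xi)\le\varphi(x)-m$. Now let $\lambda\downarrow0$. $\square$

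Optimal values will be described by functions of the following kind.

**Definition 2.4.** Let $J$ be $]0,1]$ or $]0,+\infty[$. A *profile* on $J$ is a decreasing function $r\colon J\to[0,+\infty[$ such that $\omega\colon t\mapsto tr(t)$ is increasing and $\int_0^1r^2<+\infty$. We set $r(0)=\sup r(J)\in[0,+\infty]$ and
$$
(\forall s,t\in J)\quad D_r(s,t)=\int_t^s\big(r(t)-r(\tau)\big)\omega'(\tau)\,d\tau.\tag{2.2}
$$

The two monotonicity properties alone imply that, for $s<t$,
$$
0\le r(s)-r(t)\le(t-s)r(s)/t\quad\text{and}\quad0\le\omega(t)-\omega(s)\le(t-s)r(t).\tag{2.3}
$$
Thus $r$ and $\omega$ are locally Lipschitzian, and $\omega'(t)+t|r'(t)|=r(t)$ a.e. Moreover, for $s<t$,
$$
D_r(s,t)=\iint_{s<\sigma<\tau<t}\omega'(\sigma)|r'(\tau)|\,d\sigma d\tau,\qquad
D_r(t,s)=\iint_{s<\sigma<\tau<t}|r'(\sigma)|\,\omega'(\tau)\,d\sigma d\tau.\tag{2.4}
$$

## 3. Asymptotic properties of proximal comixtures

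We work under Assumption 1.1. Let $\mathcal G=\mathcal G_1\times\dots\times\mathcal G_p$ have the scalar product $(y,y')\mapsto\sum_k\alpha_k\langle y_k\mid y_k'\rangle$. Set $Lx=(L_kx)_{1\le k\le p}$ and $g(y)=\sum_k\alpha_kg_k(y_k)$. Then $\|L\|\le1$, $L^*y=\sum_k\alpha_kL_k^*y_k$, and $g^*(y)=\sum_k\alpha_kg_k^*(y_k)$. Finally, set
$$
S=(\mathrm{Id}-LL^*)^{1/2}.
$$
We begin by writing the comixture as a quadratic penalization. The lifting by $S$ also appears in [9, Example 3.9].

**Proposition 3.1.** *Let $x\in\mathcal H$.*

(i) *For $\gamma\ge0$, $\mathfrak m_\gamma(x)=\sup_{y\in\mathcal G}\big(\langle Lx\mid y\rangle-g^*(y)-\gamma\mathcal Q(Sy)\big)$.*

(ii) *For $\gamma>0$, $\mathfrak m_\gamma(x)=\min_{w\in\mathcal G}\big(g(Lx-Sw)+\mathcal Q(w)/\gamma\big)$.*

*Proof.* (i): For $\gamma=0$, this is $g=g^{**}$. For $\gamma>0$, it is the identity $\mathfrak m_\gamma=(g^*+\gamma(\mathcal Q-\mathcal Q\circ L^*))^*\circ L$, which results from [7, Proposition 3.2(iii)] and [8, Proposition 3.2(ii)].

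(ii): Apply Lemma 2.1 to $\varphi=g^*-\langle Lx\mid\cdot\rangle$, $\psi=\gamma\mathcal Q$, and $A=S$. $\square$

By (i), the functions $F_\gamma$ are convex and weakly lower semicontinuous, and they increase to $F_0$ as $\gamma\downarrow0$. In particular, $V$ is decreasing and $V(0^+)\le V(0)$. Here is our main estimate.

**Theorem 3.2.** *Suppose that $V(0^+)\in\mathbb R$, and let $T\colon\mathcal H\to\mathcal K$ be such that $f+h$ is $T$-convex, for instance $T=\sqrt\beta\,\nabla h$. There exist a profile $r$ on $]0,+\infty[$ and a continuous curve $\zeta\colon[0,+\infty[\,\to\mathcal K$, locally Lipschitzian on $]0,+\infty[$, with the following properties for all $\gamma,s,t>0$.*

(i) *$V(\gamma)=V(0^+)-\frac12\int_0^\gamma r^2$.*

(ii) *For all $z\in\mathcal H$, $\mathcal Q(Tz-\zeta(\gamma))\le F_\gamma(z)-V(\gamma)$ and $\mathcal Q(Tz-\zeta(0))\le F_0(z)-V(0^+)$.*

(iii) *$\mathcal Q(\zeta(s)-\zeta(t))\le D_r(s,t)$.*

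(iv) *$\operatorname{var}_2(\zeta;\gamma)\le\int_0^\gamma r^2$, and $2\sqrt\tau\,\|\zeta'(\tau)\|\le r(\tau)$ for a.e. $\tau>0$.*

(v) *If $r(0)<+\infty$, then*
$$
\int_0^\gamma\|\zeta'\|^2\le\frac{r(0)^2-r(\gamma)^2}{2}
\quad\text{and}\quad
\int_0^\gamma\|\zeta'\|\le\sqrt{\gamma\,r(\gamma)\big(r(0)-r(\gamma)\big)}.\tag{3.1}
$$
*The last quantity is at most $r(0)\sqrt\gamma/2$, and it is $o(\sqrt\gamma)$ as $\gamma\downarrow0$.*

(vi) *Let $0<\gamma_n\to0$, let $0\le\varepsilon_n\to0$, and let $z_n\in\mathcal H$ satisfy $F_{\gamma_n}(z_n)\le V(\gamma_n)+\varepsilon_n$. Then*
$$
\|Tz_n-\zeta(0)\|\le\sqrt{2\varepsilon_n}+\|\zeta(\gamma_n)-\zeta(0)\|\to0.
$$
*Every weak sequential cluster point of $(z_n)$ solves Problem 1.2. Unless $\|z_n\|\to+\infty$, such a point exists and $V(0^+)=V(0)$.*

*Proof.* Set $\Psi(x,w)=f(x)+h(x)+g(Lx-Sw)$ and $v(w)=\inf_{x\in\mathcal H}\Psi(x,w)$. The function $v$ is convex, and Proposition 3.1(ii) gives $V(\gamma)=\inf(v+\mathcal Q/\gamma)(\mathcal G)$. By hypothesis, $V(\bar\gamma)\in\mathbb R$ for some $\bar\gamma>0$. Hence $v\not\equiv+\infty$, and $v$ has the continuous minorant $V(\bar\gamma)-\mathcal Q/\bar\gamma$. Its lower semicontinuous envelope $\bar v$ therefore lies in $\Gamma_0(\mathcal G)$. For $t>0$, set
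$$
w_t=\operatorname{prox}_{t\bar v}0,\qquad u_t=w_t/t,\qquad r(t)=\|u_t\|,\qquad\omega(t)=tr(t).
$$
Since $\mathcal Q$ is continuous, replacing $v$ by $\bar v$ does not change the infimum of $v+\mathcal Q/t$. Thus
$$
V(t)=\bar v(w_t)+tr(t)^2/2\in\mathbb R\quad\text{and}\quad-u_t\in\partial\bar v(w_t).\tag{3.2}
$$
Lemma 2.3(ii), applied to $F_t$, defines $\zeta(t)$ and gives the first inequality in (ii).

For each $t>0$, choose a sequence $(x_{t,n},w_{t,n})_{n}$ such that $w_{t,n}\to w_t$ and $\Psi(x_{t,n},w_{t,n})\to\bar v(w_t)$. By Proposition 3.1(ii) and (3.2), $F_t(x_{t,n})\to V(t)$, so that $Tx_{t,n}\to\zeta(t)$. Now consider
$$
\Theta_t\colon(x,w)\mapsto\Psi(x,w)-\bar v(w_t)+\langle w-w_t\mid u_t\rangle.
$$
This function is nonnegative by (3.2), it tends to $0$ along $(x_{t,n},w_{t,n})_n$, and it satisfies (2.1) for the operator $(x,w)\mapsto Tx$. Lemma 2.3(ii) therefore yields $\mathcal Q(Tx-\zeta(t))\le\Theta_t(x,w)$ for all $(x,w)$. We insert $(x_{s,n},w_{s,n})$, let $n\to+\infty$, and use the Cauchy–Schwarz inequality to obtain
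$$
\mathcal Q(\zeta(s)-\zeta(t))\le\bar v(w_s)-\bar v(w_t)+r(t)\big(\omega(s)-\omega(t)\big).\tag{3.3}
$$
Adding the same inequality with $s$ and $t$ exchanged gives
$$
\|\zeta(s)-\zeta(t)\|^2\le\big(r(s)-r(t)\big)\big(\omega(t)-\omega(s)\big).\tag{3.4}
$$
Let $s<t$. If $r(s)<r(t)$, then $\omega(s)<\omega(t)$. If $\omega(t)<\omega(s)$, then $r(t)<r(s)$. In either case the right-hand side of (3.4) would be negative. Thus $r$ is decreasing and $\omega$ is increasing. By (2.3) and (3.4), $r$, $\omega$, and $\zeta$ are locally Lipschitzian on $]0,+\infty[$.

(i) and (iii): The right-hand side of (3.3) is nonnegative for all $s,t$. Hence $\bar v(w_t)-\bar v(w_s)$ lies between $-r(s)(\omega(t)-\omega(s))$ and $-r(t)(\omega(t)-\omega(s))$. It follows that $t\mapsto\bar v(w_t)$ is locally Lipschitzian, with derivative $-r\omega'$ a.e. The right-hand side of (3.3) is therefore $D_r(s,t)$, which proves (iii). By (3.2), $V$ is locally Lipschitzian on $]0,+\infty[$, with $V'=-r^2/2$ a.e. This proves (i) and shows that $r$ is a profile.

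(ii) and (iv): For $0<s<t$, we have
$$
\mathcal Q(Tx_{s,n}-\zeta(t))\le F_t(x_{s,n})-V(t)\le F_s(x_{s,n})-V(t).
$$
In the limit, $\|\zeta(s)-\zeta(t)\|^2\le2(V(s)-V(t))=\int_s^tr^2$. Thus $\zeta$ has a strong limit $\zeta(0)$ at $0$, and the bound on the $2$-variation follows by summation. Letting $\gamma\downarrow0$ in the first inequality of (ii) gives the second. Finally, dividing (3.4) by $(t-s)^2$ shows that
$$
\|\zeta'\|^2\le|r'|\,\omega'\quad\text{a.e.}\tag{3.5}
$$
The nonnegative numbers $\tau|r'(\tau)|$ and $\omega'(\tau)$ have sum $r(\tau)$, so their product is at most $r(\tau)^2/4$. This gives the speed bound.

(v): Since $\omega'\le r$, (3.5) gives $\|\zeta'\|^2\le-rr'$, and we integrate. By (3.5) and the Cauchy–Schwarz inequality,
$$
\Big(\int_0^\gamma\|\zeta'\|\Big)^2\le\Big(\int_0^\gamma|r'|\Big)\Big(\int_0^\gamma\omega'\Big)=\big(r(0)-r(\gamma)\big)\gamma r(\gamma).
$$
The last assertion follows from $r(\gamma)(r(0)-r(\gamma))\le r(0)^2/4$ and $r(\gamma)\uparrow r(0)$.

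(vi): The estimate follows from (ii). Suppose that $z_{k_n}\rightharpoonup z$. For every $\gamma>0$,
$$
F_\gamma(z)\le\varliminf F_\gamma(z_{k_n})\le\varliminf F_{\gamma_{k_n}}(z_{k_n})=V(0^+).
$$
Letting $\gamma\downarrow0$ gives $V(0)\le F_0(z)\le V(0^+)\le V(0)$. Such a point $z$ exists as soon as $(z_n)$ has a bounded subsequence. $\square$

By (i), $r$ does not depend on $T$. We call it the *profile of the model*. The next result identifies the constant $r(0)$.

**Proposition 3.3.** *Suppose that $V(0)\in\mathbb R$, and define the set of multipliers*
$$
Y=\big\{y\in\mathcal G\mid(f+h)^*(-L^*y)+g^*(y)=-V(0)\big\}.
$$

(i) *If $y\in Y$, then $V(0^+)=V(0)$ and $r(0)\le\|Sy\|$.*

(ii) *If each $g_k$ is $\mu_k$-Lipschitzian, then $Y\ne\varnothing$ and $r(0)^2\le2\vartheta$, with $\vartheta$ as in (1.2).*

(iii) *Suppose that $V(0^+)=V(0)$. Suppose also that $f$ is real-valued, or that all the $g_k$ are real-valued, or that $\sum_k\alpha_k\|L_k\|^2<1$. Then $r(0)=\inf_{y\in Y}\|Sy\|$, where $\inf\varnothing=+\infty$.*

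*Proof.* (i): Proposition 3.1(i) gives $V(\gamma)\ge V(0)-\gamma\mathcal Q(Sy)$. Hence $V(0^+)=V(0)$ and, by Theorem 3.2(i),
$$
r(0)^2/2=\lim_{\gamma\downarrow0}\big(V(0)-V(\gamma)\big)/\gamma\le\mathcal Q(Sy).
$$

(ii): Lemma 2.1 provides $y\in Y$. Since $y\in\operatorname{dom}g^*$, we have $\|y_k\|\le\mu_k$ for all $k$. Thus $\|Sy\|^2\le\|y\|^2\le2\vartheta$.

(iii): In view of (i), we may assume that $r(0)<+\infty$. Use the notation of the preceding proof. The sequence $(u_{1/n})$ has a weak sequential cluster point $u$, and $\|u\|\le r(0)$. By (3.2), $\Psi(x,w)+\langle w\mid u_t\rangle\ge V(t)$ for all $(x,w)$ and $t>0$. Therefore $\inf_{x,w}(\Psi(x,w)+\langle w\mid u\rangle)\ge V(0)$, and taking $w=0$ shows that equality holds.

Since $LL^*+S^2=\mathrm{Id}$ and $S$ is invertible when $\|L\|<1$, each of the three conditions gives $\operatorname{dom}g-L(\operatorname{dom}f)+S(\mathcal G)=\mathcal G$. Apply Lemma 2.1 to $\varphi(x,w)=(f+h)(x)+\langle w\mid u\rangle$, $\psi=g$, and $A(x,w)=Lx-Sw$. This produces $y\in Y$ with $Sy=u$, and we conclude by (i). $\square$

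Given $x\in\mathcal H$ and $\rho>0$, we refer to the case $f=0$, $h=\mathcal Q(\cdot-x)/\rho$ as the *proximal model*.

**Corollary 3.4.** *Suppose that $\mathfrak m_0$ is proper, and set $\chi(\gamma)=\operatorname{prox}_{\rho\mathfrak m_\gamma}x$ for $\gamma\ge0$. Theorem 3.2 applies to the proximal model with $T=\mathrm{Id}/\sqrt\rho$, and we have $V(0^+)=V(0)$ and $\zeta=\chi/\sqrt\rho$. In particular, if each $g_k$ is $\mu_k$-Lipschitzian,*
$$
\int_0^{+\infty}\|\chi'\|^2\le\rho\vartheta
\quad\text{and}\quad
\|\chi(\gamma)-\chi(0)\|\le\int_0^\gamma\|\chi'\|\le\sqrt{\rho\gamma\vartheta/2},\tag{3.6}
$$
*and $\int_0^\gamma\|\chi'\|=o(\sqrt\gamma)$.*

*Proof.* For every $\gamma\ge0$, $F_\gamma\in\Gamma_0(\mathcal H)$ is minimized at $\chi(\gamma)$. Thus $V(0^+)\in\mathbb R$, and Theorem 3.2(ii) gives $\zeta(\gamma)=T\chi(\gamma)$ for $\gamma>0$. Hence $\chi(1/n)\to\sqrt\rho\,\zeta(0)$. By Theorem 3.2(vi), this limit is $\chi(0)$ and $V(0^+)=V(0)$. The rest follows from Theorem 3.2(v) and Proposition 3.3(ii). $\square$

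**Remark 3.5.** We compare these results with those of [7].

(i) Apart from the void case $F_0\equiv+\infty$, the hypothesis of [7, Theorem 3.6(iv)] implies that $V(0^+)\in\mathbb R$. That result is thus contained in Theorem 3.2(vi), while [7, Theorem 3.6(iii)] is contained in Corollary 3.4.

(ii) Take $f=\iota_{\{x\}}$ and $h=0$, with $x\in\operatorname{dom}\mathfrak m_0$. Then $V(\gamma)=\mathfrak m_\gamma(x)$ and $Y=\partial g(Lx)$. Under either of the last two conditions in Proposition 3.3(iii), we get
$$
\lim_{\gamma\downarrow0}\frac{\mathfrak m_0(x)-\mathfrak m_\gamma(x)}{\gamma}=\inf_{y\in\partial g(Lx)}\mathcal Q(Sy).
$$
This refines [7, Theorem 3.6(i)] and shows that the upper bound in [7, Proposition 3.5] is asymptotically exact.

(iii) For $\rho=\gamma$, (3.6) halves the bound $\gamma\sqrt{2\vartheta}$ of [7, Proposition 3.7(iv)]. The new constant is optimal. Indeed, take $\mathcal H=\mathbb R$, $p=\alpha_1=\rho=1$, $L_1\xi=(\xi,0)$, $g_1(\xi,\eta)=\max\{\xi,\eta\}$, and $x=0$. Then $\vartheta=1/2$, and Proposition 3.1(ii) gives $\chi(\gamma)=-\gamma/(1+\gamma)$ and $r(\gamma)=1/(1+\gamma)$. The length bound in (3.1) is an equality for every $\gamma$, and the distance bound in (3.6) is an equality for $\gamma=1$.

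## 4. Characterization of solution curves

We now prove converses to Theorem 3.2. Let $\mathcal H\ne\{0\}$. The *elementary comixture* generated by $g\in\Gamma_0(\mathcal H\oplus\mathbb R)$ is obtained by taking $p=1$, $\alpha_1=1$, $g_1=g$, and $L_1z=(z,0)$. Here $S(z,\eta)=(0,\eta)$, so Proposition 3.1(ii) reads
$$
\mathfrak m_\gamma(z)=\min_{\eta\in\mathbb R}\Big(g(z,\eta)+\frac{\eta^2}{2\gamma}\Big).\tag{4.1}
$$

**Lemma 4.1.** *Let $f=0$, let $h$ be as in Assumption 1.1, let $r$ be a profile on $]0,1]$, and let $\chi\colon\,]0,1]\to\mathcal H$ be bounded. For every $t\in\,]0,1]$, let $\psi_t\colon\mathcal H\to[0,+\infty[$ be a continuous function that vanishes exactly at $\chi(t)$. Suppose that the functions $\psi_t-h$ are convex and that*
$$
(\forall s,t\in\,]0,1])\quad\psi_t(\chi(s))\le D_r(s,t).\tag{4.2}
$$
*Then there is an elementary comixture, with $\mathfrak m_0$ proper, such that*
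$$
(\forall\gamma\in\,]0,1])\quad\operatorname{Argmin}F_\gamma=\{\chi(\gamma)\}\quad\text{and}\quad V(\gamma)=-\frac12\int_0^\gamma r^2.
$$
*Its generator $g$ is Lipschitzian if $r(0)<+\infty$ and the functions $\psi_t-h$ have a common Lipschitz constant.*

*Proof.* Since $0\le\omega'\le r$, the function $P(t)=-\int_0^tr\omega'$ is finite. Set $g=\sup_{0<t\le1}\ell_t$, where
$$
\ell_t(z,\eta)=P(t)-r(t)\big(\eta-\omega(t)\big)+\psi_t(z)-h(z).
$$
Each $\ell_t$ is continuous and convex. By (2.2),
$$
\ell_t(\chi(s),\omega(s))=P(s)-h(\chi(s))+\psi_t(\chi(s))-D_r(s,t).
$$
Thus (4.2) gives $g(\chi(s),\omega(s))=P(s)-h(\chi(s))$, the supremum being attained at $t=s$. In particular, $g\in\Gamma_0(\mathcal H\oplus\mathbb R)$, and the Lipschitz assertion follows. Since $g\ge\ell_\gamma$,
$$
g(z,\eta)+\frac{\eta^2}{2\gamma}+h(z)\ge P(\gamma)+\frac{\gamma r(\gamma)^2}{2}+\psi_\gamma(z)+\frac{(\eta-\omega(\gamma))^2}{2\gamma},
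$$
with equality at $(\chi(\gamma),\omega(\gamma))$. By (4.1), $\chi(\gamma)$ is the only minimizer of $F_\gamma$, and $V(\gamma)=P(\gamma)+\gamma r(\gamma)^2/2$. This expression has derivative $-r^2/2$ a.e. It tends to $0$ with $\gamma$ because $\gamma r(\gamma)^2\le\int_0^\gamma r^2$. Finally, $\chi$ is bounded, so Theorem 3.2(vi) gives $V(0)=0$. Hence $\mathfrak m_0$ is proper. $\square$

Fix $x\in\mathcal H$ and $\rho>0$. We call $\chi\colon[0,1]\to\mathcal H$ a *proximal curve* if there are data $(\mathcal G_k,g_k,L_k,\alpha_k)_{1\le k\le p}$ as in Assumption 1.1, with $\mathfrak m_0$ proper, such that $\chi(\gamma)=\operatorname{prox}_{\rho\mathfrak m_\gamma}x$ for all $\gamma\in[0,1]$. The next result says that Theorem 3.2(iii) is the only relation between such a curve and the profile.

**Proposition 4.2.** *Let $\chi\colon[0,1]\to\mathcal H$ be continuous and let $r$ be a profile on $]0,1]$. Then $\chi$ is the proximal curve of a proximal model whose profile equals $r$ on $]0,1]$ if and only if*
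$$
(\forall s,t\in\,]0,1])\quad\mathcal Q(\chi(s)-\chi(t))\le\rho D_r(s,t).\tag{4.3}
$$
*In that case the comixture can be taken elementary, with a Lipschitzian generator if $r(0)<+\infty$.*

*Proof.* Necessity follows from Theorem 3.2(iii) and Corollary 3.4. For sufficiency, apply Lemma 4.1 with $h=\mathcal Q(\cdot-x)/\rho$ and $\psi_t=\mathcal Q(\cdot-\chi(t))/\rho$. The functions $\psi_t-h$ are affine, with uniformly bounded gradients $(x-\chi(t))/\rho$. We obtain the required profile, as well as $\chi(\gamma)=\operatorname{prox}_{\rho\mathfrak m_\gamma}x$ on $]0,1]$. This identity extends to $\gamma=0$ by continuity and Corollary 3.4. $\square$

It remains to decide when some profile satisfies (4.3).

**Theorem 4.3.**

(i) *A map $\chi\colon[0,1]\to\mathcal H$ is a proximal curve if and only if it satisfies all three of the following conditions:*

- (a) *$\chi$ is continuous on $[0,1]$ and locally Lipschitzian on $]0,1]$.*
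- (b) *$\operatorname{var}_2(\chi;1)<+\infty$.*
- (c) *There is a decreasing function $\Lambda\in L^2(]0,1])$ such that $\sqrt t\,\|\chi'(t)\|\le\Lambda(t)$ a.e.*

(ii) *For a map $\chi\colon[0,1]\to\mathcal H$, the following three properties are equivalent:*

- (a) *$\chi$ is the proximal curve of a model with Lipschitzian losses.*
- (b) *$\chi$ is the proximal curve of a model with $r(0)<+\infty$.*
- (c) *$\chi$ is absolutely continuous, $\int_0^1\|\chi'\|^2<+\infty$, and $\operatorname{ess\,sup}_t\sqrt t\,\|\chi'(t)\|<+\infty$.*

(iii) *For every bounded locally Lipschitzian $\chi\colon\,]0,1]\to\mathcal H$, there is an elementary comixture with a Lipschitzian generator such that $\operatorname{Argmin}\mathfrak m_\gamma=\{\chi(\gamma)\}$ for all $\gamma\in\,]0,1]$.*

*Proof.* (i): Necessity follows from Theorem 3.2(iv) and Corollary 3.4. For sufficiency, we measure the motion of $\chi$ on each dyadic interval and build a profile from these numbers.

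For $j\ge0$, set $t_j=2^{-j}$ and $I_j=[t_{j+1},t_j]$, and let $\lambda_j$ be the Lipschitz constant of $\chi$ on $I_j$. By (c),
$$
(t_j\lambda_j)^2\le4t_{j+1}\Lambda(t_{j+1})^2\le8\int_{I_{j+1}}\Lambda^2.
$$
By (b), $q(t)=\operatorname{var}_2(\chi;t)$ is finite, and $\|\chi(s)-\chi(t)\|^2\le q(t)-q(s)$ for $0<s<t$. Hence the strictly positive numbers
$$
a_j=q(t_j)-q(t_{j+1})+(t_j\lambda_j)^2+2^{-j}
$$
are summable. Define
$$
m(t)=\sum_{j\ge0}a_j\min\Big\{\sqrt{t/t_j},\sqrt{t_j/t}\Big\}
\quad\text{and}\quad
r(t)=\sqrt{\frac{288\,m(t)}{\rho t}}.
$$
We have $\int_0^1m(t)t^{-1}dt\le4\sum_ja_j$, so $r$ is square integrable. Moreover, $\sqrt t\,m(t)$ is increasing and $m(t)/\sqrt t$ is decreasing. Thus $m$ is locally Lipschitzian and $|tm'(t)|\le m(t)/2$ a.e. Consequently $-tr'(t)/r(t)\in[1/4,3/4]$, that is,
$$
-r'(t)\ge\frac{r(t)}{4t}\quad\text{and}\quad\omega'(t)\ge\frac{r(t)}4\quad\text{a.e.}
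$$
So $r$ is a profile, and both integrands in (2.4) are at least $r(\tau)^2/(16\tau)$. For $0<s<t\le1$, this gives
$$
\rho\min\{D_r(s,t),D_r(t,s)\}\ge18E(s,t),\quad\text{where}\quad E(s,t)=\int_s^t\frac{(\tau-s)m(\tau)}{\tau^2}\,d\tau.\tag{4.4}
$$
Note that $E$ is superadditive: $E(s,t')+E(t',t)\le E(s,t)$ for $s<t'<t$.

We next bound the increments of $\chi$ by $E$. If $[s,t]\subset I_j$, then, since $m\ge a_j/\sqrt2$ on $I_j$,
$$
3E(s,t)\ge a_j(t-s)^2/t_j^2\ge\lambda_j^2(t-s)^2\ge\|\chi(s)-\chi(t)\|^2.\tag{4.5}
$$
The first of these inequalities also gives $a_j\le12E(t_{j+1},t_j)$. Hence, for $j<k$,
$$
\|\chi(t_k)-\chi(t_j)\|^2\le q(t_j)-q(t_k)\le\sum_{i=j}^{k-1}a_i\le12E(t_k,t_j).\tag{4.6}
$$
Any interval $[s,t]\subset\,]0,1]$ splits into at most three intervals, each covered by (4.5) or (4.6). The Cauchy–Schwarz inequality and superadditivity then give $\|\chi(s)-\chi(t)\|^2\le36E(s,t)$. Together with (4.4), this proves (4.3), and Proposition 4.2 applies.

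(ii): The implication (a)⇒(b) is Proposition 3.3(ii). The implication (b)⇒(c) follows from Theorem 3.2(iv)–(v) and Corollary 3.4.

Assume (c), say $\sqrt t\,\|\chi'(t)\|\le C$ a.e. For $\tau\in\,]0,1[$, set
$$
M(\tau)=\sup_{0\le s<\tau<t\le1}\frac{\|\chi(t)-\chi(s)\|}{t-s}.
$$
The function $M$ is lower semicontinuous. It is dominated by the uncentered Hardy–Littlewood maximal function of $\|\chi'\|$, extended by $0$ outside $[0,1]$. The maximal operator is bounded on $L^2(\mathbb R)$ [16, Chapter I], so $M\in L^2$. In addition,
$$
\frac{\|\chi(t)-\chi(s)\|}{t-s}\le\frac{2C}{\sqrt t+\sqrt s},
$$
whence $\tau M(\tau)^2\le4C^2$. Set
$$
r(t)=4C^2+\frac1\rho+\int_t^1M^2.
$$
Then $|r'|=M^2$ and $\omega'(t)=r(t)-tM(t)^2\ge1/\rho$ a.e., so $r$ is a bounded profile. For $s<t$, both integrands in (2.4) are at least $\|\chi(t)-\chi(s)\|^2/(\rho(t-s)^2)$, and the domain of integration has area $(t-s)^2/2$. Thus (4.3) holds, and Proposition 4.2 yields (a).

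(iii): Take $r(t)=1/(1+t)$. Then $\omega=1-r$ and
$$
D_r(s,t)=\big(\omega(s)-\omega(t)\big)^2/2\ge(s-t)^2/32.
$$
Since $\chi$ is bounded and locally Lipschitzian, $\sup_{s\ne t}\|\chi(s)-\chi(t)\|/|s-t|$ is finite for each $t$. Hence there is $\delta_t\in\,]0,1]$ such that $\delta_t\mathcal Q(\chi(s)-\chi(t))\le D_r(s,t)$ for all $s$. The functions
$$
\psi_t=\delta_t\Big(\sqrt{1+\|\cdot-\chi(t)\|^2}-1\Big)\le\delta_t\mathcal Q(\cdot-\chi(t))
$$
are convex and $1$-Lipschitzian. Apply Lemma 4.1 with $h=0$. $\square$

We can now list the possible concave rates in [7, Theorem 3.6(iii)].

**Corollary 4.4.** *Let $e\colon[0,1]\to[0,+\infty[$ be continuous, concave, and increasing, with $e(0)=0$. There is a proximal curve $\chi$ such that $\|\chi(\gamma)-\chi(0)\|=e(\gamma)$ on $[0,1]$. There is one with Lipschitzian losses if and only if*
$$
\int_0^1\Big(\frac{e(\gamma)}{\gamma}\Big)^2d\gamma<+\infty.\tag{4.7}
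$$

*Proof.* Let $d$ be a unit vector and set $\chi(t)=e(t)d$. The left derivative $e'$ is decreasing, and $0\le te'(t)\le e(t)\le e(1)$. Thus Theorem 4.3(i) applies, with $\operatorname{var}_2(\chi;1)\le e(1)^2$ and $\Lambda=\sqrt{e(1)e'}$.

If (4.7) holds, then $e'\in L^2$ and $te'(t)^2\le\int_0^1(e')^2$, so Theorem 4.3(ii) applies. Conversely, let $\chi$ be any proximal curve with Lipschitzian losses. Hardy's inequality and (3.6) give
$$
\int_0^1\frac{\|\chi(\gamma)-\chi(0)\|^2}{\gamma^2}\,d\gamma\le4\int_0^1\|\chi'\|^2<+\infty.\qquad\square
$$

**Remark 4.5.** With Lipschitzian losses, the error can equal $\sqrt\gamma/|\ln\gamma|^a$ near $0$ exactly when $a>1/2$. Theorem 4.3(iii) shows in addition that, in Theorem 3.2(vi), convergence of $(Tz_n)$ cannot be replaced by convergence of $(z_n)$. For instance, the unique minimizer of $\mathfrak m_\gamma$ on $\mathbb R$ can be $\sin(1/\gamma)$.

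**Remark 4.6 (proximal average).** These curves already arise from the proximal average of two functions. Let $\mathfrak m_\gamma$ be the elementary comixture generated by $g$. On $\mathcal H\oplus\mathbb R$, let $\mathrm{pav}_\gamma$ be the comixture of $g$ and $(z,\eta)\mapsto g(z,-\eta)$, with weights $1/2$ and identity operators. For $\gamma>0$, Proposition 3.1(ii) gives
$$
\mathrm{pav}_\gamma(z,\xi)=\min_{(a,\eta)\in\mathcal H\oplus\mathbb R}\Big(\frac{g(z+a,\eta+\xi)+g(z-a,\eta-\xi)}2+\frac{\|a\|^2+\eta^2}{2\gamma}\Big).
$$
By convexity and (4.1), $\mathrm{pav}_\gamma(z,\xi)\ge\mathfrak m_\gamma(z)$, with equality when $\xi=0$. The same is true for $\gamma=0$. Therefore $\operatorname{prox}_{\rho\,\mathrm{pav}_\gamma}(x,0)=(\operatorname{prox}_{\rho\mathfrak m_\gamma}x,0)$. At the cost of one extra dimension, every curve in Theorem 4.3(i)–(ii) is thus produced by a proximal average.

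## 5. Structured models

In this section all spaces are finite-dimensional.

### 5.1. Sums of Euclidean norms

Let $g_k=\mu_k\|\cdot\|$ with $\mu_k>0$ for $1\le k\le p$. This covers the overlapping group lasso penalty and the isotropic total variation. For $\varnothing\ne I\subset\{1,\dots,p\}$ and $b\in\mathcal H$, set
$$
\nu_I(b)=\inf\Big\{\sum_{k\in I}\alpha_k\mathcal Q(y_k)\ \Big|\ \sum_{k\in I}\alpha_kL_k^*y_k=b,\ \ \|y_k\|\le\mu_k\ \text{for }k\in I\Big\}.
$$
The function $\nu_I$ is convex, its domain $K_I$ is compact, and the infimum is attained for $b\in K_I$.

**Lemma 5.1.** *For every $b_0\in K_I$, there is $C>0$ such that*
$$
(\forall b\in K_I)\quad\nu_I(b_0)-\nu_I(b)\le C\|b-b_0\|^{2^{1-|I|}}.
$$

*Proof.* We argue by induction on $|I|$. Constants may depend on $b_0$ but not on $b$. As $K_I$ is bounded, the exponent in such a bound can always be lowered. If $b_0$ lies in the relative interior of $K_I$, then $\partial\nu_I(b_0)\ne\varnothing$ [15, Theorem 23.4], and the bound holds with exponent $1$.

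Otherwise, by [15, Theorem 11.6], some functional $\langle\cdot\mid d\rangle$ is nonconstant on $K_I$ and attains its maximum there at $b_0$. Choose $j\in I$ with $L_j^*d\ne0$. Fix a minimizer $(\bar y_k)$ for $\nu_I(b_0)$, and let $(y_k)$ be one for $\nu_I(b)$. Each $\bar y_k$ maximizes $\langle\cdot\mid L_k^*d\rangle$ over the ball of radius $\mu_k$. Hence $\bar y_j=\mu_jL_j^*d/\|L_j^*d\|$, and every term of the sum
$$
\langle b_0-b\mid d\rangle=\sum_{k\in I}\alpha_k\langle\bar y_k-y_k\mid L_k^*d\rangle
$$
is nonnegative. Keeping only the term of index $j$, we obtain
$$
\big(\mathcal Q(\bar y_j)-\mathcal Q(y_j)\big)+\mathcal Q(\bar y_j-y_j)=\langle\bar y_j-y_j\mid\bar y_j\rangle\le C_1\|b-b_0\|.\tag{5.1}
$$
Both summands on the left are nonnegative. This settles the case $|I|=1$.

If $|I|>1$, set $I'=I\setminus\{j\}$, $b_0'=b_0-\alpha_jL_j^*\bar y_j$, and $b'=b-\alpha_jL_j^*y_j$. By (5.1), $\|b'-b_0'\|\le C_2\|b-b_0\|^{1/2}$. The restrictions of $(\bar y_k)$ and $(y_k)$ to $I'$ are optimal for $\nu_{I'}(b_0')$ and $\nu_{I'}(b')$. Therefore
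$$
\nu_I(b_0)-\nu_I(b)\le\nu_{I'}(b_0')-\nu_{I'}(b')+\alpha_jC_1\|b-b_0\|,
$$
and the induction hypothesis at $b_0'$ completes the proof. $\square$

**Theorem 5.2.** *Let $g_k=\mu_k\|\cdot\|$ for $1\le k\le p$, and set $\kappa=2^{p-1}/(2^p-1)$.*

(i) *Suppose that $f=0$, that $V(0)>-\infty$, and that $h$ is $T$-convex. Then Theorem 3.2 applies and, as $\gamma\downarrow0$,*
$$
V(\gamma)=V(0)-\frac{\gamma r(0)^2}{2}+O(\gamma^{2\kappa})
\quad\text{and}\quad
\int_0^\gamma\|\zeta'\|=O(\gamma^\kappa).
$$
*In particular, $\|\operatorname{prox}_{\rho\mathfrak m_\gamma}x-\operatorname{prox}_{\rho\mathfrak m_0}x\|=O(\gamma^\kappa)$ for every $x\in\mathcal H$ and $\rho>0$.*

(ii) *Let $\mathcal H=\mathbb R^p$, $\mu_k=1$, and $\alpha_k=\alpha=1/\max\{p,2\}$. Let $L_k(\xi_1,\dots,\xi_p)=(\xi_k,\xi_{k+1})$ for $k<p$, let $L_p(\xi_1,\dots,\xi_p)=\xi_p$, and let $x=(\alpha,\dots,\alpha)$. There is $c>0$ such that*
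$$
(\forall\gamma\in\,]0,1])\quad\|\operatorname{prox}_{\mathfrak m_\gamma}x-\operatorname{prox}_{\mathfrak m_0}x\|\ge c\gamma^\kappa.
$$

*Proof.* Set $\theta=2^{1-p}$, so that $\kappa(2-\theta)=1$. Write $\nu$ and $K$ for $\nu_I$ and $K_I$ when $I=\{1,\dots,p\}$. Here $g^*=\iota_B$, where $B$ is the product of the closed balls of radii $\mu_k$ centered at $0$. On $K=L^*(B)$, set
$$
\phi(b)=\min\{\mathcal Q(Sy)\mid y\in B,\ L^*y=b\}=\nu(b)-\mathcal Q(b).
$$
This function is convex and lower semicontinuous. Proposition 3.1(i) gives $\mathfrak m_\gamma=\max_{b\in K}(\langle\cdot\mid b\rangle-\gamma\phi(b))$. When $f=0$, Lemma 2.1 therefore yields
$$
(\forall\gamma\ge0)\quad V(\gamma)=-\min_{b\in K}\big(h^*(-b)+\gamma\phi(b)\big).\tag{5.2}
$$

(i): By Proposition 3.3, $V(0^+)=V(0)\in\mathbb R$ and $r(0)<+\infty$. Since $h^*$ is $\beta$-strongly convex [1, Theorem 18.15], the problem in (5.2) has a unique solution $b_\gamma$. As $\mathcal Q$ is Lipschitzian on $K$, Lemma 5.1 provides $C>0$ such that
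$$
(\forall b\in K)\quad\phi(b_0)-\phi(b)\le C\|b-b_0\|^\theta.\tag{5.3}
$$
Using the optimality of $b_0$ and then that of $b_\gamma$, we get
$$
\beta\mathcal Q(b_\gamma-b_0)\le h^*(-b_\gamma)-h^*(-b_0)\le\gamma\big(\phi(b_0)-\phi(b_\gamma)\big)\le C\gamma\|b_\gamma-b_0\|^\theta.
$$
Thus $\|b_\gamma-b_0\|=O(\gamma^\kappa)$ and $\phi(b_0)-\phi(b_\gamma)=O(\gamma^{\kappa\theta})=O(\gamma^{2\kappa-1})$.

By (5.2), $V(t)\ge V(\gamma)-(t-\gamma)\phi(b_\gamma)$ for all $t,\gamma\ge0$. Comparing with Theorem 3.2(i) shows that $r(\gamma)^2=2\phi(b_\gamma)$ for $\gamma>0$ and that $r(0)^2\le2\phi(b_0)$. Hence
$$
0\le r(\gamma)\big(r(0)-r(\gamma)\big)\le r(0)^2-r(\gamma)^2=O(\gamma^{2\kappa-1}).
$$
The claims now follow from Theorem 3.2(i), (3.1), and Corollary 3.4.

(ii): Take $f=0$ and $h=\mathcal Q(\cdot-x)$. Then $b_\gamma$ minimizes $\mathcal Q(\cdot-x)+\gamma\phi$ over $K$, and Moreau's decomposition gives $\operatorname{prox}_{\mathfrak m_\gamma}x=x-b_\gamma$. Write $y_k=(a_k,c_k)$ for $k<p$ and $y_p=a_p$. Then
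$$
L^*y=\alpha(a_1,\ c_1+a_2,\ \dots,\ c_{p-1}+a_p).
$$
Reading the coordinates from left to right, we see that the only $y\in B$ with $L^*y=x$ has $a_k=1$ and $c_k=0$ for all $k$. Thus $b_0=x$ and $\nu(b_0)=p\alpha/2$.

Let $\varepsilon\in[0,1]$ and set $\varepsilon_k=\varepsilon^{2^{1-k}}$, $a_k=1-\varepsilon_k$, and $c_k=\varepsilon_{k+1}$. Since $a_k^2+c_k^2=1-\varepsilon_k+\varepsilon_k^2\le1$, this defines a point $y\in B$. Its image is $b=L^*y=b_0-(\alpha\varepsilon,0,\dots,0)$. Using $\varepsilon_p=\varepsilon^\theta\ge\varepsilon$ and $\alpha\le1/2$, we obtain
$$
\phi(b_0)-\phi(b)\ge\frac\alpha2\big(1-(1-\varepsilon^\theta)^2\big)-\frac{\alpha^2}2\big(1-(1-\varepsilon)^2\big)\ge\frac{\alpha\varepsilon^\theta}{4}.
$$
The optimality of $b_\gamma$ gives
$$
\phi(b_\gamma)\le\phi(b)+\frac{\mathcal Q(b-b_0)}{\gamma}\le\phi(b)+\frac{\alpha\varepsilon^2}{4\gamma}.
$$
Choose $\varepsilon=(\gamma/2)^\kappa$, so that $\varepsilon^2/\gamma=\varepsilon^\theta/2$. By (5.3),
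$$
C\|b_\gamma-b_0\|^\theta\ge\phi(b_0)-\phi(b_\gamma)\ge\frac{\alpha}{8}\Big(\frac\gamma2\Big)^{\kappa\theta},
$$
which proves the claim. $\square$

The optimal orders for $p=1,2,3,4$ are thus $1$, $2/3$, $4/7$, and $8/15$.

### 5.2. Semialgebraic losses

We close by showing that the points at which the order is less than $1$ are exceptional. The result applies in particular to the losses of Section 5.1.

**Proposition 5.3.** *Let $\mathcal H=\mathbb R^N$, let $\rho>0$, and suppose that the losses $g_k$ are Lipschitzian and semialgebraic. Set*
$$
d_\gamma(x)=\frac{\operatorname{prox}_{\rho\mathfrak m_\gamma}x-\operatorname{prox}_{\rho\mathfrak m_0}x}{\gamma}.
$$
*Then $\sup_{\gamma>0}\int_{[-R,R]^N}\|d_\gamma(x)\|\,dx<+\infty$ for every $R>0$. Moreover, for a.e. $x\in\mathbb R^N$, $d_\gamma(x)$ converges in $\mathbb R^N$ as $\gamma\downarrow0$.*

*Proof.* We use three facts from [11, Chapters 2–3]. Sets defined by first-order formulas from semialgebraic sets are semialgebraic. The members of a semialgebraic family of subsets of $\mathbb R$ have a uniformly bounded number of connected components. A semialgebraic function on $]0,1]$ has a limit in $[-\infty,+\infty]$ at $0$.

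Let $V_x$ be the value function of the proximal model at $x$, and set $\Delta_\gamma(x)=(V_x(0)-V_x(\gamma))/\gamma$. By (1.2), $0\le\Delta_\gamma\le\vartheta$. The function $x\mapsto V_x(\gamma)$ is a Moreau envelope, with continuous gradient $(\mathrm{Id}-\operatorname{prox}_{\rho\mathfrak m_\gamma})/\rho$ [1, Proposition 12.30]. Hence $\nabla\Delta_\gamma=d_\gamma/\rho$.

By Proposition 3.1(ii), the map $(x,\gamma)\mapsto d_\gamma(x)$ is semialgebraic. There is therefore an integer $n$ such that, for all $\gamma$ and $i$, the set $\{\partial_i\Delta_\gamma\ne0\}$ meets each line parallel to the $i$th axis in at most $n$ intervals. Since $\Delta_\gamma$ is monotone on each of them, the integral of $|\partial_i\Delta_\gamma|$ along the line is at most $n\vartheta$. Fubini's theorem gives
$$
\int_{[-R,R]^N}\|d_\gamma(x)\|\,dx\le\rho Nn\vartheta(2R)^{N-1}.
$$
By Fatou's lemma, $\varliminf_j\|d_{1/j}(x)\|<+\infty$ for a.e. $x$. Each coordinate of $d_\gamma(x)$ has a limit in $[-\infty,+\infty]$ as $\gamma\downarrow0$, and for such $x$ these limits are finite. $\square$

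## References

[1] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.

[2] H. H. Bauschke, R. Goebel, Y. Lucet, and X. Wang, The proximal average: Basic theory, *SIAM J. Optim.*, vol. 19, pp. 766–785, 2008.

[3] J. Bolte and E. Pauwels, Curiosities and counterexamples in smooth convex optimization, *Math. Program.*, vol. 195, pp. 553–603, 2022.

[4] H. Brézis, *Opérateurs Maximaux Monotones et Semi-Groupes de Contractions dans les Espaces de Hilbert*. North-Holland, 1973.

[5] H. Brézis, M. G. Crandall, and A. Pazy, Perturbations of nonlinear maximal monotone sets in Banach space, *Comm. Pure Appl. Math.*, vol. 23, pp. 123–144, 1970.

[6] P. L. Combettes, Resolvent and proximal compositions, *Set-Valued Var. Anal.*, vol. 31, art. 22, 2023.

[7] P. L. Combettes and D. J. Cornejo, Proximal comixture minimization models for image recovery and data analysis, arXiv:2403.09610.

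[8] P. L. Combettes and D. J. Cornejo, Variational analysis of proximal compositions and integral proximal mixtures, arXiv:2408.07235.

[9] D. J. Cornejo, Parametrized families of resolvent compositions, arXiv:2410.01090.

[10] D. J. Cornejo, Resolvent compositions for positive linear operators, arXiv:2509.07251.

[11] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[12] M. Hintermüller and K. Kunisch, Feasible and noninterior path-following in constrained minimization with low multiplier regularity, *SIAM J. Control Optim.*, vol. 45, pp. 1198–1221, 2006.

[13] M. Hintermüller, A. Schiela, and W. Wollner, The length of the primal-dual path in Moreau–Yosida-based path-following methods for state constrained optimal control, *SIAM J. Optim.*, vol. 24, pp. 108–126, 2014.

[14] Yu. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

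[15] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[16] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

[17] J. F. Sturm, Error bounds for linear matrix inequalities, *SIAM J. Optim.*, vol. 10, pp. 1228–1248, 2000.

[18] A. B. Taylor, J. M. Hendrickx, and F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, *Math. Program.*, vol. 161, pp. 307–345, 2017.

[19] T. Wang and J.-S. Pang, Global error bounds for convex quadratic inequality systems, *Optimization*, vol. 31, pp. 1–12, 1994.

[20] Y. Yu, Better approximation and faster algorithm using the proximal average, *Adv. Neural Inf. Process. Syst.*, vol. 26, 2013.
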